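# A NONCONVEX EXCHANGE RULE FOR LIMITING SUBDIFFERENTIALS OF EXPECTATIONS, OPTIMAL FOR ASYMPTOTICALLY HOMOGENEOUS INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an integrand on $\mathbb R^n$ with an integrable Lipschitz modulus, the limiting subdifferential of the expectation lies in Aumann's integral of the limiting subdifferentials $A(\omega)$ of the integrand. On a nonatomic space this estimate is convex and coincides with Clarke's. We ask for the smallest estimate that can be computed from the sets $A(\omega)$. We determine it, on every complete probability space, for integrands whose blow-ups at the reference point are positively homogeneous. This class contains all directionally differentiable integrands. The answer is $\bigcup_{|d|=1}\mathbb E[A_d]$, where $A_d\subset A$ is defined by the convex sets whose boundaries avoid $A$. Equality is attained by an integrand of the same class with the same subdifferentials. If the space is nonatomic and the sets $A(\omega)$ are finite, the estimate is the boundary of Aumann's integral. For arbitrary Lipschitz integrands we prove a second rule, which is optimal when each $A(\omega)$ has at most two components or zero length, and in particular when $n=1$. Both rules sharpen the necessary optimality conditions for two-stage stochastic programs with equilibrium constraints.

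**Key words.** limiting subdifferential, Aumann's integral, exchange rule, sum rule, stochastic mathematical program with equilibrium constraints, M-stationarity

**AMS subject classifications.** 49J52, 28B20, 90C15, 90C33, 90C46

## 1. Introduction

This paper concerns the limiting subdifferential of an expected value function $V(x)=\mathbb E[\phi(x,\omega)]$, $x\in\mathbb R^n$. The motivating case is the two-stage stochastic mathematical program with equilibrium constraints (SMPEC)

$$
\min_x\ f_1(x)+\mathbb E[v(x,\xi(\omega))]\quad\text{s.t.}\quad G(x)\le0,\ \ H(x)=0,\ \ x\in Q, \tag{1.1}
$$

in which $v(x,\xi)$ is the optimal value of

$$
\min_{y,z}\ f_2(x,y,z,\xi)\quad\text{s.t.}\quad 0\in F(x,y,z,\xi)+\mathcal N_{\mathcal C}(z),\ \ \psi(x,y,z,\xi)\le0. \tag{1.2}
$$

Xu and Ye [18] derive optimality conditions for (1.1) from the exchange rule

$$
\partial V(\bar x)\subset\mathbb E[A],\qquad A(\omega):=\partial_x\phi(\bar x,\omega). \tag{1.3}
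$$

They take care to allow atoms. Without atoms the right-hand side of (1.3) is convex, and one obtains the same set by integrating Clarke's subdifferentials. It thus appears that a continuous distribution removes the advantage of the limiting subdifferential.

We ask whether this loss is unavoidable: *what is the smallest set, computed from the sets $A(\omega)$, that is certain to contain $\partial V(\bar x)$?*

It need not be $\mathbb E[A]$. Let $n=1$ and $A(\omega)=\{-1,1\}$ for all $\omega$. The slope of a Lipschitz function can cross a gap in its subdifferential only downward. Every scenario therefore has slope near $1$ to the left of $\bar x$ and near $-1$ to the right, and $\partial V(\bar x)=\{-1,1\}$. On a nonatomic space, (1.3) gives $[-1,1]$. The shape of $A(\omega)$ restricts the directions from which each subgradient can be approached, and Aumann's integral discards this information.

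The rule (1.3) descends from Clarke [7, Theorem 2.7.2] and, for nonatomic spaces, from Mordukhovich [14, Lemma 6.18]. It has been extended to Banach spaces and to non-Lipschitz integrands by Mordukhovich and Sagara [15] and by Correa, Hantoute, and Pérez-Aros [9]. For Lipschitz integrands on $\mathbb R^n$, their estimates at the reference point still contain $\mathbb E[A]$. Tian and Royset [17] have shown that the difference between the two sides of the exchange rule matters for the consistency of sampling methods. To our knowledge, no smaller estimate based on the same data is known, even for the sum of two functions.

Two other lines of work are close to ours. The first is the calculus of directional subdifferentials [10, 12, 5, 13]. It gives sharper sum rules, but takes the directional subdifferentials as additional data. We determine what can be inferred about them from the single set $A(\omega)$. The second concerns the possible shapes of a limiting subdifferential. On the line it is a union of at most two intervals (see Borwein and Fitzpatrick [6]), while Henrion [11] showed that every topological type occurs in a sufficiently high dimension.

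Our contributions, all for integrands on $\mathbb R^n$ with an integrable Lipschitz modulus, are as follows.

- We associate subsets $A_d\subset A_d^\flat\subset A$ with a compact set $A$ and a unit vector $d$. We prove that
$$
\partial V(\bar x)\subset\bigcup_{|d|=1}\mathbb E[A_d] \tag{1.4}
$$
if the integrand is asymptotically homogeneous (Definition 2.1), and in particular if it is directionally differentiable. With $A_d^\flat$ in place of $A_d$, the inclusion holds for every Lipschitz integrand (Theorem 3.4).
- We show that (1.4) is the best possible rule for asymptotically homogeneous integrands. Every such integrand can be replaced by another one, with the same sets $A(\omega)$, for which (1.4) is an equality (Theorem 3.6 and Corollary 3.7).
- We show that (1.4) is valid and best possible among all Lipschitz integrands if each $A(\omega)$ has at most two components or zero length. This covers $n=1$ (Corollary 3.8). With three components, (1.4) can fail in the absence of asymptotic homogeneity (Example 3.9).
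- We obtain optimality conditions for (1.1) in which one common direction restricts the subgradients selected in all scenarios (Theorem 4.1). They can be sharper than those of [18] even on a nonatomic space.

Section 2 contains the preliminaries and the geometric construction. The exchange rules and their optimality are proved in section 3. Section 4 treats the SMPEC, section 5 gives an example with a complementarity constraint, and section 6 lists what remains open.

## 2. Preliminary definitions and results

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, and $\mathbb S$ for the unit sphere. The convex hull, closure, and boundary are denoted by $\operatorname{co}$, $\operatorname{cl}$, and $\operatorname{bd}$. For a nonempty compact set $S$, let

$$
\|S\|=\max_{a\in S}|a|,\qquad m_S(x)=\min_{a\in S}\langle a,x\rangle,\qquad\sigma_S(x)=\max_{a\in S}\langle a,x\rangle,
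$$

and $\langle S,d\rangle=\{\langle a,d\rangle:a\in S\}$. A set has *zero length* if its one-dimensional Hausdorff measure is zero.

### 2.2. Variational analysis

The regular (Fréchet) subdifferential is denoted by $\hat\partial$ and the limiting subdifferential by $\partial$. "Subgradient" means limiting subgradient unless stated otherwise. We use the following standard facts about Lipschitz functions; see [16, Chapters 8–10].

- **(V1)** The mapping $\partial f$ is upper semicontinuous, with nonempty compact values. We have $\partial(f+g)\subset\partial f+\partial g$, and the subgradients of $s\mapsto f(x+se)$ lie in $\langle\partial f(x+se),e\rangle$.
- **(V2)** If $f_k\to f$ locally uniformly, then every $p\in\partial f(x)$ is a cluster point of a sequence $p_k\in\partial f_k(x_k)$ with $x_k\to x$.
- **(V3)** If all subgradients of all members of a family lie in a compact set $S$, then so do those of its infimum, provided the infimum is finite.
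- **(V4)** If all subgradients of $f$ on an open convex set lie in a compact set $S$, then $f(x)-f(x')\ge m_S(x-x')$ there.

For (V3), note that a regular subgradient of an attained minimum is a regular subgradient of each active function. The general case follows from (V2) by approximation with finite minima. In particular, all subgradients of $m_S$ lie in $S$.

For $d\in\mathbb S$, the *directional subdifferential* $\partial f(\bar x;d)$ consists of the limits of sequences $p_k\in\partial f(x_k)$ with $x_k\to\bar x$, $x_k\ne\bar x$, and $(x_k-\bar x)/|x_k-\bar x|\to d$. Requiring the $p_k$ to be regular gives the same set. By definition,

$$
\partial f(\bar x)=\hat\partial f(\bar x)\cup\bigcup_{d\in\mathbb S}\partial f(\bar x;d). \tag{2.1}
$$

**Definition 2.1** (asymptotic homogeneity). *Let $f$ be Lipschitz near $\bar x$. A* blow-up *of $f$ at $\bar x$ is a locally uniform limit of functions $x\mapsto(f(\bar x+r_kx)-f(\bar x))/r_k$ with $r_k\downarrow0$. We call $f$* asymptotically homogeneous *at $\bar x$ if all its blow-ups are positively homogeneous.*

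A directionally differentiable Lipschitz function has just one blow-up, its directional derivative. The definition therefore covers Lipschitz functions that are Clarke regular, semismooth, semialgebraic, or differences of convex functions.

Every sequence $r_k\downarrow0$ yields a blow-up along a subsequence. By (V1) and (V2), all subgradients of a blow-up lie in $\partial f(\bar x)$. A positively homogeneous Lipschitz function $u$ satisfies Euler's identity

$$
\langle a,x\rangle=u(x)\qquad\text{for all }a\in\partial u(x). \tag{2.2}
$$

This is immediate for regular subgradients and passes to limits.

### 2.3. Set-valued integration

Let $(\Omega,\mathcal F,P)$ be a complete probability space. Aumann's integral $\mathbb E[\Phi]$ is the set of expectations of integrable almost sure selections of $\Phi$. If $\Phi$ is measurable, compact-valued, and integrably bounded, then $\mathbb E[\Phi]$ is compact. If in addition $P$ is nonatomic, it is convex and equals $\mathbb E[\operatorname{co}\Phi]$; see [3, 2]. For mappings $\Phi_k$ with a common integrable bound, Fatou's lemma [1] states that

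$$
\limsup_k\mathbb E[\Phi_k]\subset\mathbb E[\limsup_k\Phi_k]. \tag{2.3}
$$

An *integrand* is a function $\phi(x,\omega)$ that is measurable in $\omega$ and $\kappa(\omega)$-Lipschitz in $x$ on a fixed neighborhood of $\bar x$, with $\kappa$ and $\phi(\bar x,\cdot)$ integrable. It is *asymptotically homogeneous* if each $\phi(\cdot,\omega)$ is so at $\bar x$.

The rule (1.3) is stated in [18, Theorem 2.9] for continuous functions of a random vector. It holds for every integrand, at $\bar x$ and at nearby points. Indeed, apply [7, Theorem 2.7.2] on the nonatomic part of $\Omega$ and the sum rule on the first $k$ atoms. The other atoms contribute a function whose Lipschitz constant tends to zero, and $\mathbb E[A]$ is closed.

### 2.4. Traps

Let $A\subset\mathbb R^n$ be nonempty and compact.

**Definition 2.2** (traps). *A* trap *for $A$ is an open convex set $K$ with $A\cap\operatorname{bd}K=\emptyset$. For $S\subset A$, let $[S]$ be the set of points of $A$ that lie in every trap containing $S$. We say that $S$* generates *$A$ if $[S]=A$.*

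For a trap $K$, the set $A\cap K=A\cap\operatorname{cl}K$ is compact. A trap contains every connected component of $A$ that it meets. The empty set is a trap, so $[\emptyset]=\emptyset$.

**Definition 2.3** (directional parts). *For $d\in\mathbb S$ and $t\in\mathbb R$, let*

$$
A^{\ge}(d,t)=\{a\in A:\langle a,d\rangle\ge t\},\qquad A^{=}(d,t)=\{a\in A:\langle a,d\rangle=t\},
$$

*and define*

$$
h_A(d)=\max\{t:A^{\ge}(d,t)\text{ generates }A\},\qquad A_d=\bigcup_{t\le h_A(d)}[A^{=}(d,t)].
$$

*Let $A_d^\flat$ be the set of $a\in A$ for which $\langle a,d\rangle$ lies in the leftmost connected component of $\langle A,d\rangle$.*

The maximum is attained by part (i) of the next lemma. Both $A_d$ and $A_d^\flat$ commute with translations and positive dilations of $A$. Let $\mathcal G$ be the set of quadruples $(A,d,t,a)$ such that $A^\ge(d,t)$ generates $A$ and $a\in[A^=(d,t)]$. Thus $a\in A_d$ if and only if $(A,d,t,a)\in\mathcal G$ for some $t$, and then $|t|\le\|A\|$.

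**Lemma 2.4.** (i) *With the Hausdorff metric on compact sets, the condition that $A^\ge(d,t)$ generates $A$ is closed in $(A,d,t)$, and $\mathcal G$ is closed.*

(ii) *The mappings $d\mapsto A_d$ and $d\mapsto A_d^\flat$ have closed graphs, and*
$$
A^=(d,m_A(d))\subset A_d\subset A_d^\flat .
$$

(iii) *If $A$ has zero length, these three sets coincide. If $A$ has at most two components, then $A_d=A_d^\flat$. If $A$ is connected, then $A_d=A$.*

*Proof.* Part (i). Let $(A_k,d_k,t_k)\to(A,d,t)$, and let $K$ be a trap for $A$ containing $A^\ge(d,t)$. By compactness, for large $k$ it is a trap for $A_k$ containing $A_k^\ge(d_k,t_k)$. Every limit of points of $[A_k^\ge(d_k,t_k)]$ therefore lies in $A\cap\operatorname{cl}K\subset K$. The same argument applies with $=$ in place of $\ge$. Since each point of $A$ is a limit of points of $A_k$, both assertions follow.

Part (ii). The graph of $d\mapsto A_d$ is closed by (i). A point $a\in A$ lies outside $A_d^\flat$ exactly when there are $b\in A$ and $\gamma\notin\langle A,d\rangle$ with

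$$
\langle b,d\rangle<\gamma<\langle a,d\rangle. \tag{2.4}
$$

This condition is open in $(d,a)$, so the second graph is closed. Under (2.4), both open half-spaces bounded by $\langle\cdot,d\rangle=\gamma$ are traps. The upper one shows that $h_A(d)<\gamma$, and the lower one then shows that $a\notin A_d$. The first inclusion holds because $h_A(d)\ge m_A(d)$.

Part (iii). If $A$ has zero length, the components of $\langle A,d\rangle$ are points, and (ii) applies. Now let $A=C_1\cup C_2$, where the $C_i$ are compact, connected, and possibly equal. We may assume that $t:=\sigma_{C_1}(d)\le\sigma_{C_2}(d)$. The set $A^\ge(d,t)$ meets both $C_i$, so $t\le h_A(d)$ and $C_1\subset A_d$. If $m_{C_2}(d)\le t$, then $A^=(d,t)$ also meets $C_2$ and $A_d=A$. Otherwise $A_d^\flat=C_1$. □

The set $[S]$ can be reached from $S$ by small enlargements of the convex hull.

**Lemma 2.5.** *For $\epsilon,M>0$ there is a positive integer $J=J(\epsilon,M)$ with the following property. Let $S_0\subset A\subset M\mathcal B$ be nonempty compact sets, and define*

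$$
S_{j+1}=A\cap(\operatorname{co}S_j+\epsilon\mathcal B). \tag{2.5}
$$

*Then $|m_{S_{j+1}}(x)-m_{S_j}(x)|\le\epsilon|x|$ for all $j$ and $x$, and $[S_0]\subset S_J$.*

*Proof.* The estimate follows from $S_j\subset S_{j+1}\subset\operatorname{co}S_j+\epsilon\mathcal B$. Any $b_j\in S_{j+2}\setminus S_{j+1}$ has distance greater than $\epsilon$ from $S_j$. Hence $b_0,b_2,b_4,\dots$, for as long as they exist, are $\epsilon$-separated points of $M\mathcal B$. The sequence $S_j$ is therefore constant from some index $J(\epsilon,M)$ on. The interior of $\operatorname{co}S_J+\epsilon\mathcal B$ is then a trap whose intersection with $A$ is $S_J$. □

For a measurable mapping $A(\cdot)$ with nonempty compact values and $\mathbb E\|A\|<\infty$, write $A_d(\omega)=(A(\omega))_d$ and define

$$
\mathcal R(A)=\bigcup_{d\in\mathbb S}\mathbb E[A_d],\qquad\mathcal R^\flat(A)=\bigcup_{d\in\mathbb S}\mathbb E[A_d^\flat].
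$$

By Lemma 2.4 (ii) and (2.3), these sets are compact, and $\mathcal R(A)\subset\mathcal R^\flat(A)\subset\mathbb E[A]$.

## 3. The exchange rule and its optimality

### 3.1. Directional subgradients of a single function

The first lemma explains the word "trap": an estimate of function values on a sphere confines the subgradients at its center.

**Lemma 3.1.** *Let $K$ be a trap for $A$, and let $S\subset K$ be nonempty and compact. There is $\delta>0$ with the following property. Suppose that $g$ is Lipschitz on a neighborhood of $\mathcal B$, its subgradients on $\mathcal B$ lie in $A+\delta\mathcal B$, $g(0)=0$, and $g\ge m_S-\delta$ on $\mathbb S$. Then $\partial g(0)\subset K$.*

*Proof.* The set $C=\operatorname{co}(S\cup(A\cap K))$ is a compact subset of $K$. Choose $\delta$ with $C+4\delta\mathcal B\subset K$, and let $L=C+2\delta\mathcal B$. Points of $\operatorname{bd}L$ have distance at least $2\delta$ from both $C$ and the complement of $K$. Hence $\operatorname{bd}L$ does not meet $A+\delta\mathcal B$.

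For $x$ near $0$, minimize $g(z)+\sigma_L(x-z)$ over $z\in\mathcal B$. For $z\in\mathbb S$ we have

$$
g(z)+\sigma_L(-z)\ge m_S(z)-\delta-m_C(z)+2\delta\ge\delta .
$$

The choice $z=x$ gives the value $g(x)$, which is near $0$. So every minimizer $z$ is interior. If $z\ne x$, the sum rule yields a point of $\partial g(z)\cap\partial\sigma_L(x-z)$. This is impossible, because $\partial\sigma_L(x-z)\subset\operatorname{bd}L$.

Consequently $g(x)-g(z)\le\sigma_L(x-z)$ for all $x,z$ near $0$. All regular subgradients of $g$ near $0$ thus lie in $L$, and $\partial g(0)\subset L\subset K$. □

The second lemma is a homogeneous relative of the multidirectional mean value inequality of Clarke and Ledyaev [8].

**Lemma 3.2.** *Let $u$ be Lipschitz and positively homogeneous, with all subgradients in $A$. Let $d\in\mathbb S$ and $S=A^\ge(d,u(d))$. Then $S\neq\emptyset$ and $u\ge m_S$.*

*Proof.* Define $\tilde u(x)=\inf_{s\ge0}\{u(x+sd)-su(d)\}$. This function is finite, $\tilde u(0)=0$, and $\tilde u\le u$. By (V3), its subgradients lie in $A$. Moreover $\tilde u(x-sd)\le\tilde u(x)-su(d)$ for $s\ge0$, so each regular subgradient $a$ satisfies $\langle a,d\rangle\ge u(d)$. All subgradients of $\tilde u$ therefore lie in $S$, and (V4) gives $\tilde u\ge m_S$. □

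We state the next result for a minorant $g$ of $f$, because Theorem 3.4 needs this case as well as $g=f$.

**Proposition 3.3.** *Let $f$ and $g$ be Lipschitz near $0$, with $g\le f$, $g(0)=f(0)=0$, and $\partial g(0)\subset\partial f(0)=:A$. Then, for each $d\in\mathbb S$,*

(i) *$\partial g(0;d)\subset A_d^\flat$;*

(ii) *$\partial g(0;d)\subset A_d$ if $f$ and $g$ are asymptotically homogeneous at $0$.*

*Proof.* Let $p_k\in\hat\partial g(x_k)$ with $p_k\to p$, where $x_k=r_ke_k$, $r_k\downarrow0$, and $\mathbb S\ni e_k\to d$. Note that $p\in A$.

Part (i). Suppose that (2.4) holds with $a=p$. After subtracting $\gamma\langle d,\cdot\rangle$ from both functions, we may assume that $\gamma=0$. By (V1), there are $\rho>0$ and a neighborhood $E$ of $d$ in $\mathbb S$ such that, for all $e\in E$, we have $\langle b,e\rangle<0$ and $\langle q,e\rangle\ne0$ for every subgradient $q$ of $f$ or $g$ on $2\rho\mathcal B$.

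By (V1) again, neither function has an interior local minimum on a segment in $2\rho\mathcal B$ with direction $e\in E$. In particular:

($*$) On such a segment, the value at an interior point exceeds the value at one of the endpoints.

Choose $y_j\to0$ and $b_j\in\hat\partial f(y_j)$ with $b_j\to b$, and fix $e\in E$. For large $j$ we have $\langle b_j,e\rangle<0$, so $f(y_j-\eta e)>f(y_j)$ for small $\eta>0$. By ($*$), $f(y_j+se)<f(y_j)$ for $0<s\le\rho$. Passing to the limit gives $g(se)\le f(se)\le0$.

Hence $g(x_k)\le g(0)$ for large $k$. But $\langle p_k,e_k\rangle>0$, so also $g(x_k)<g(x_k+\eta e_k)$ for small $\eta>0$. This contradicts ($*$).

Part (ii). Along a subsequence, $f(r_k\cdot)/r_k\to u$ and $g(r_k\cdot)/r_k\to w$. Both limits are positively homogeneous with subgradients in $A$, and $w\le u$.

By Lemma 3.2, $u\ge m_S$ for $S=A^\ge(d,u(d))$. Given a trap containing $S$, apply Lemma 3.1 to $f(r_k\cdot)/r_k$ with $k$ large. It shows that the trap contains $\partial f(0)=A$. Thus $S$ generates $A$, and

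$$
t:=w(d)\le u(d)\le h_A(d).
$$

It remains to show that $p\in[A^=(d,t)]$. Let $K$ be a trap containing $A^=(d,t)$. By (2.2), $K$ contains $\partial w(d)$, and hence also $S'=\partial w(d)+\eta\mathcal B$ for some $\eta>0$. Choose $\theta>0$ such that all subgradients of $w$ on $d+2\theta\mathcal B$ lie in $S'$. Uniformly for $x\in\mathcal B$,

$$
\frac{g(x_k+\theta r_kx)-g(x_k)}{\theta r_k}\longrightarrow\frac{w(d+\theta x)-w(d)}{\theta}\ge m_{S'}(x),
$$

where the inequality is (V4). Lemma 3.1, applied to the functions on the left, gives $p_k\in K$ for large $k$. Therefore $p\in A\cap\operatorname{cl}K\subset K$. □

### 3.2. The exchange rule

**Theorem 3.4** (nonconvex exchange rule). *Let $\phi$ be an integrand, $V=\mathbb E[\phi(\cdot,\omega)]$, and $A(\omega)=\partial_x\phi(\bar x,\omega)$. Then*

(i) *$\partial V(\bar x)\subset\mathcal R^\flat(A)$;*

(ii) *$\partial V(\bar x)\subset\mathcal R(A)$ if $\phi$ is asymptotically homogeneous.*

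*Proof.* We prove both parts together and write $\mathcal R^*$ for the set on the right. We may assume that $\bar x=0$, $\phi(0,\omega)=0$, and $\kappa\ge1$. After composing with the projection onto a small ball, we may also assume that $\phi(\cdot,\omega)$ is $\kappa(\omega)$-Lipschitz on $\mathbb R^n$.

*Step 1: directional subgradients.* Apply (1.3) along a sequence tending to $0$ in direction $d$, and then use (2.3). This gives the integral form of the directional sum rule of [12, 5]:

$$
\partial V(0;d)\subset\mathbb E[\partial_x\phi(0,\omega;d)]. \tag{3.1}
$$

It is valid for every integrand. Proposition 3.3 with $g=f$ now gives $\partial V(0;d)\subset\mathcal R^*$.

By (2.1), it remains to treat $p\in\hat\partial V(0)$. After subtracting $\langle p,\cdot\rangle$ from $\phi$ and enlarging $\kappa$, we may assume that $p=0$. Such a subgradient comes with no direction, and we produce one by lowering the integrand.

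*Step 2: a deformation.* Fix $e\in\mathbb S$ and suppress $\omega$. For $0<\tau\le2$, define

$$
\phi_\tau(x)=\min_{s\ge0}\{\phi(x+se)-\phi(se)+\tau\kappa s\}.
$$

Since $|\phi(x+se)-\phi(se)|\le\kappa|x|$, the minimum is attained and every minimizer satisfies $s\le2|x|/\tau$. The function $\phi_\tau$ is an integrand with modulus $\kappa$, and

$$
\phi_\tau\le\phi,\qquad\phi_\tau(0)=0,\qquad\phi_2=\phi .
$$

A regular subgradient of $\phi_\tau$ at $x$ is a regular subgradient of $\phi$ at $x+se$, where $s$ is a minimizer. Hence $\partial\phi_\tau(0)\subset A$.

Every blow-up of $\phi_\tau$ has the form $\min_{s\ge0}\{u(x+se)-u(se)+\tau\kappa s\}$, with $u$ a blow-up of $\phi$. So $\phi_\tau$ is asymptotically homogeneous whenever $\phi$ is. Put $V_\tau=\mathbb E[\phi_\tau]$. By (3.1) and Proposition 3.3,

$$
\partial V_\tau(0;d)\subset\mathcal R^*\qquad\text{for all }d\in\mathbb S,\ 0<\tau\le2. \tag{3.2}
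$$

*Step 3: choice of the parameter.* Let $\gamma(\tau)=\liminf_{x\to0}V_\tau(x)/|x|$. For $\tau<\tau'$ we have

$$
0\le\phi_{\tau'}(x)-\phi_\tau(x)\le2\kappa|x|(\tau'-\tau)/\tau,
$$

so $\gamma$ is continuous on $(0,2]$. Since $0\in\hat\partial V(0)$, we have $\gamma(2)\ge0$. Moreover $\phi_\tau(-se)\le-\phi(se)+\tau\kappa s$ and $V(se)\ge-o(s)$, which give $\gamma(\tau)\le\tau\mathbb E[\kappa]$. For each $\epsilon>0$ there is therefore a $\tau$ with $0\le\gamma(\tau)\le\epsilon$.

Let $W=V_\tau-\gamma(\tau)|\cdot|$, so that $\liminf_{x\to0}W(x)/|x|=0$. Choose nonzero $x_k\to0$ and $\eta_k\downarrow0$ such that

$$
W(x_k)\le\eta_k^2|x_k|,\qquad W\ge-\eta_k^2|x_k|\ \text{ on }x_k+\tfrac12|x_k|\mathcal B .
$$

When $\eta_k<1/4$, the function $W+\eta_k|\cdot-x_k|$ attains its minimum over this ball at an interior point $y_k$, and $y_k\ne0$. By the sum rule, $\partial V_\tau(y_k)$ contains a vector of norm at most $\epsilon+\eta_k$. Passing to a subsequence and using (3.2), we find a point of $\mathcal R^*$ of norm at most $\epsilon$. Since $\mathcal R^*$ is closed, $0\in\mathcal R^*$. □

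*Remark 3.5.* Three special cases are worth recording.

- With $N$ equally likely atoms, (i) becomes a sum rule for arbitrary Lipschitz functions:
$$
\partial(g_1+\dots+g_N)(\bar x)\subset\bigcup_{d\in\mathbb S}\ \sum_{i=1}^N(\partial g_i(\bar x))^\flat_d .
$$
For $g_1=g_2=-|\cdot|$ on $\mathbb R$ and $\bar x=0$, it gives $\{-2,2\}$. The usual rule gives $\{-2,0,2\}$.
- Let $P$ be nonatomic. The expectation of a selection minimizes $\langle\cdot,d\rangle$ over $\mathbb E[A]$ exactly when the selection lies almost surely in $A^=(d,m_A(d))$. Lemma 2.4 then gives
$$
\operatorname{bd}\mathbb E[A]\subset\mathcal R(A)\subset\mathcal R^\flat(A)\subset\mathbb E[A].
$$
If the sets $A(\omega)$ have zero length, for instance if they are finite, then $\mathcal R^\flat(A)=\operatorname{bd}\mathbb E[A]$.
- If the sets $A(\omega)$ are connected, then $\mathcal R(A)=\mathbb E[A]$. The next theorem shows that (1.3) cannot be improved in this case.

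### 3.3. Attainment

**Theorem 3.6.** *Let $A(\cdot)$ be measurable with nonempty compact values and $\mathbb E\|A\|<\infty$. There is an integrand $\phi$, asymptotically homogeneous at $0$, such that*

$$
\bigcup_{d\in\mathbb S}A_d(\omega)\subset\partial_x\phi(0,\omega)\subset A(\omega)\quad\text{for all }\omega,\qquad\mathcal R(A)\subset\partial V(0).
$$

The integrand will run through a slowly changing chain of homogeneous functions as $|x|\downarrow0$. A similar idea underlies Azarin's construction of subharmonic functions with a prescribed limit set [4]. We join the members of the chain by taking minima, since this respects a nonconvex constraint on subgradients.

*Proof. Step 1: gluing.* Let $u$ and $w$ be Lipschitz with subgradients in a compact set $A$, and suppose that $|u-w|\le2\epsilon r$ on the annulus $r\le|x|\le2r$. Define $g=u$ outside the annulus, $g=w$ inside it, and

$$
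g(x)=\min\{u(x)+4\epsilon(2r-|x|),\ w(x)+4\epsilon(|x|-r)\}
$$

on it. The first term is strictly smaller on the outer sphere, and the second on the inner sphere. Hence $g$ is Lipschitz, and by (V1) and (V3) its subgradients lie in $A+4\epsilon\mathcal B$. On the annulus, $g$ is within $4\epsilon r$ of both $u$ and $w$.

We say that $g$ *glues $u$ to $w$ at radius $r$*. A list of functions is glued by doing this on disjoint annuli, so the errors do not accumulate.

*Step 2: targets.* A *target* is a measurable mapping $\omega\mapsto(d,t,a)$ with $(A(\omega),d,t,a)\in\mathcal G$ for all $\omega$. By Lemma 2.4, the set of all admissible triples at $\omega$ is nonempty and compact, and it depends measurably on $\omega$. The measurable selection theorems [2, Chapter 8] provide

(a) countably many targets that are dense in this set for every $\omega$;

(b) for each $p$ in a countable dense subset of $\mathcal R(A)$, a target with constant $d$ and $\mathbb E[a]=p$.

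Arrange these targets in a sequence in which each occurs infinitely often.

*Step 3: construction.* Let $\epsilon_k=1/(4k)$, $J_k=J(\epsilon_k,k)$, $R_1=1$, and $R_{k+1}=8^{-2J_k-1}R_k$. Set $\phi(0)=0$ and $\phi=m_A$ for $|x|\ge1$. We define $\phi$ on the $k$th *block* $R_{k+1}\le|x|\le R_k$. If $\|A(\omega)\|>k$, put $\phi=m_A$ there. Otherwise let $(d,t,a)$ be the $k$th target, and write $\epsilon=\epsilon_k$, $J=J_k$, and $r_i=8^{-i}R_k$.

Run the recursion (2.5) from $S_0=A^\ge(d,t)$, and separately from $T_0=A^=(d,t)$. By Lemma 2.5, $S_J=A$ and $a\in T_J$. Glue the list

$$
m_{S_J},\ \dots,\ m_{S_1},\ m_{S_0},\ m_{S_1},\ \dots,\ m_{S_J} \tag{3.3}
$$

at the radii $r_1,\dots,r_{2J}$. The result equals $m_A$ near both boundary spheres of the block, and it equals $m_{S_0}$ for $r_J/4\le|x|\le r_J$.

We now modify it near $y_k=r_Jd/2$. Let $w_0(z)=m_{S_0}(y_k+z)-m_{S_0}(y_k)$. The minimum defining $m_{S_0}(y_k)$ is attained exactly on $T_0$, so $w_0(z)=m_{T_0}(z)+o(|z|)$. Put $s_i=8^{-i}\theta r_J$, where $\theta$ is the largest power of $1/2$ such that

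$$
\theta\le\epsilon/(k+1)\qquad\text{and}\qquad|w_0-m_{T_0}|\le2\epsilon s_1\ \text{ on }2s_1\mathcal B .
$$

In the variable $z=x-y_k$, glue the list

$$
w_0,\ m_{T_0},\ \dots,\ m_{T_J},\ \min\{\langle a,\cdot\rangle,\ m_{T_J}+\epsilon s_{J+2}\}
$$

at the radii $s_1,\dots,s_{J+2}$. The last gluing is permitted because $a\in T_J$. Add the constant $m_{S_0}(y_k)$, and use the resulting function as $\phi$ on $y_k+2s_1\mathcal B$.

The old and new functions are $(k+1)$-Lipschitz and agree on the boundary of this ball. They therefore differ by at most $4(k+1)s_1\le2\epsilon|x|$. The new function is affine with gradient $a$ on the ball about $y_k$ of radius $\rho_k(\omega)=\epsilon s_{J+2}/(2k)$. All the sets and numbers used are measurable in $\omega$.

*Step 4: verification.* On the $k$th block, the subgradients of $\phi$ lie in $A+4\epsilon_k\mathcal B$. On each shell $8^{-i-1}\le|x|\le8^{-i}$ in that block, $\phi$ is within $4\epsilon_k|x|$ of a positively homogeneous function, namely $m_A$ or a member of (3.3). The functions belonging to adjacent shells differ by at most $\epsilon_k|x|$. It follows that $\phi$ is $(\|A\|+1)$-Lipschitz on $\mathbb R^n$ and that all its blow-ups at $0$ are positively homogeneous.

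All directional subgradients at $0$ lie in $A$. Since $\phi=m_A$ on the spheres $|x|=R_k$, a regular subgradient $q$ at $0$ satisfies $\langle q,\cdot\rangle\le m_A$, which forces $A=\{q\}$. Hence $\partial\phi(0)\subset A$.

For fixed $\omega$, each vector $a$ from (a) is the gradient of $\phi$ at points tending to $0$. Since $\partial\phi(0)$ is closed, it contains $\bigcup_dA_d$.

Finally, consider the indices $k$ at which a given target from (b) occurs. For these indices, $y_k$ does not depend on $\omega$. Choose $\bar\rho_k>0$ so that the events $E_k=\{\|A\|\le k,\ \rho_k\ge\bar\rho_k\}$ satisfy $P(E_k)\to1$. On $y_k+\bar\rho_k\mathcal B$, the function $V-\langle p,\cdot\rangle$ has Lipschitz constant at most

$$
\mathbb E\big[(2\|A\|+1)\mathbb 1_{\Omega\setminus E_k}\big]\longrightarrow0 .
$$

Thus $p\in\partial V(0)$. By closedness, $\mathcal R(A)\subset\partial V(0)$. □

**Corollary 3.7** (optimality). (i) *A nonempty compact set $A\subset\mathbb R^n$ is the limiting subdifferential of a Lipschitz function at a point of asymptotic homogeneity if and only if $A=\bigcup_{d\in\mathbb S}A_d$.*

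(ii) *For every asymptotically homogeneous integrand there is another one, with the same sets $A(\omega)$, whose expectation satisfies $\partial V(\bar x)=\mathcal R(A)$. Hence $\mathcal R(A)$ is contained in every estimate that depends only on $P$ and $A(\cdot)$ and is valid for this class.*

*Proof.* For (i), apply Theorems 3.4 (ii) and 3.6 with a single scenario. For (ii), part (i) shows that the integrand of Theorem 3.6, translated to $\bar x$, has subdifferentials $A(\omega)$. The two theorems then give opposite inclusions. □

### 3.4. Arbitrary Lipschitz integrands

**Corollary 3.8.** *Let $\phi$ be an integrand such that each $A(\omega)$ has at most two components or zero length. This is automatic if $n=1$. Then $\partial V(\bar x)\subset\mathcal R(A)=\mathcal R^\flat(A)$, and equality holds for some integrand with the same sets $A(\omega)$.*

*Proof.* Theorem 3.4 (i), applied to a single scenario, gives $A=\bigcup_dA_d^\flat$. For $n=1$ this is a union of two intervals. By Lemma 2.4 (iii), $A_d^\flat=A_d$. Now apply Theorems 3.4 (i) and 3.6. □

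*Example 3.9.* The inclusion in Corollary 3.8 does not extend to three components. In $\mathbb R^2$, let

$$
C_1=[-2,-1]\times\{0\},\quad C_2=\{1\}\times[-1,1],\quad b=(2,\tfrac1{10}),\quad A=C_1\cup C_2\cup\{b\},
$$

and let $e=(0,1)$. The set $A^\ge(e,0)$ meets all components, and the trap $\{a:a_1>0\}$ shows that $h_A(e)=0$. The trap $\{a:a_1<3/2\}$ then shows that $A_e=C_1\cup C_2$. Since $b\in A_{(-1,0)}$, we have $A=\bigcup_dA_d$.

Define

$$
g_1=-x_1,\qquad g_2=\max\{-x_1,\tfrac12-2x_1\},\qquad g_3=x_1+|x_2-1|-1 .
$$

Let $u=\min\{g_1,g_3\}$ for $x_2\le1$ and $u=\min\{g_2,g_3\}$ for $x_2\ge1$. The two formulas agree on the line $x_2=1$, and also near each of its points other than $(\frac12,1)$. At that point $g_2$ and $g_3$ both touch $u$ from above, so there is no regular subgradient. Thus $u$ is Lipschitz with subgradients in $C_1\cup C_2$.

The function $\hat u=\min\{u,\langle b,\cdot\rangle,m_A+3\}$ has subgradients in $A$ and satisfies $m_A\le\hat u\le m_A+3$. Near $y=(0,\frac52)$ it equals $\langle b,\cdot\rangle$, since the three values at $y$ are $\frac12,\frac14,\frac12$. Near $0$ it equals $m_{S_0}$ for the generating set $S_0=\{(-1,0),(1,-1),b\}$.

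Perform the construction of Theorem 3.6 for the single set $A$, inserting an extra block after the $k$th one. In the extra block, glue $m_A$ to $\lambda_k\hat u(\cdot/\lambda_k)$ at a radius $r$, with $\lambda_k=\epsilon_kr/3$. At smaller radii, where this function equals $m_{S_0}$, return to $m_A$ by Lemma 2.5. As in Step 4, the resulting Lipschitz function $f$ has $\partial f(0)=A$. It has gradient $b$ near each point $\lambda_ky$.

Now let $B=\{0,(5,5\eta),(-5,5\eta)\}$ with $\eta>0$, and let $g=m_B$. Then $\partial g(0)=B$ and $g$ vanishes near $\lambda_ky$, so $b\in\partial(f+g)(0)$.

Since $A$ has diameter less than $5$, the relation $b\in A_d+B_d$ would require $b\in A_d$ and $0\in B_d$. The latter means $|d_1|\le\eta d_2$. For small $\eta$ this excludes $b\in A_d$, because $b\notin A_e$ and $d\mapsto A_d$ has a closed graph. Hence $\partial(f+g)(0)\not\subset\bigcup_d(A_d+B_d)$.

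## 4. Optimality conditions

We return to (1.1)–(1.2) in the setting of [18]. The functions $f_1,G,H$ are locally Lipschitz, the second stage data are continuously differentiable, and $Q$ and $\mathcal C\subset\mathbb R^m$ are closed. Problem (1.1) is *calm* at $\bar x$ if, for some $\mu>0$, the point $\bar x$ minimizes $f_1+V+\mu(|G_+|+|H|)$ locally on $Q$.

**Theorem 4.1** (stationarity with a common direction). *Let $\bar x$ be a local solution of (1.1) at which the problem is calm. Suppose that $v(x,\xi(\omega))$ is an integrand in the sense of section 2.3, and let $A(\omega)=\partial_xv(\bar x,\xi(\omega))$.*

(i) *There are a deterministic $d\in\mathbb S$, an integrable selection $q(\omega)\in A_d^\flat(\omega)$, and multipliers $\eta^G,\eta^H$ such that*

$$
\begin{cases}0\in\partial f_1(\bar x)+\mathbb E[q]+\partial\langle G,\eta^G\rangle(\bar x)+\partial\langle H,\eta^H\rangle(\bar x)+\mathcal N_Q(\bar x),\\ 0\le\eta^G\perp-G(\bar x)\ge0.\end{cases} \tag{4.1}
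$$

(ii) *If each $v(\cdot,\xi)$ is directionally differentiable at $\bar x$, one can take $q(\omega)\in A_d(\omega)$. This applies when $\mathcal C$ is semialgebraic and the second stage data are semialgebraic for each $\xi$.*

(iii) *Suppose that $y$ and $\psi$ are absent. Suppose also that, for each $\xi$, the equilibrium $z(x,\xi)$ is unique and Lipschitz in $x$ near $\bar x$, and that $\nabla_xF$ has rank $m$ at $(\bar x,z(\bar x,\xi),\xi)$. Then $A$ is given exactly by the M-multipliers:*

$$
A=\big\{\nabla_xf_2+\nabla_xF^T\eta:\ 0\in\nabla_zf_2+\nabla_zF^T\eta+D^*\mathcal N_{\mathcal C}(z,-F)(\eta)\big\},
$$

*where $D^*$ is the limiting coderivative and all data are evaluated at that point.*

*Proof.* Parts (i) and (ii). The function $V$ is Lipschitz near $\bar x$. As in [18, Theorem 3.6 (i)], the multiplier rule for the penalized problem gives (4.1) with an element of $\partial V(\bar x)$ in place of $\mathbb E[q]$. Apply Theorem 3.4 to this element. In the semialgebraic case, $v(\cdot,\xi)$ is semialgebraic and Lipschitz, and hence directionally differentiable.

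Part (iii). Fix $\xi$. We have $v(x,\xi)=f_2(x,z(x),\xi)$ with $f_2$ continuously differentiable. The scalarization formula [16, Proposition 9.24] gives $A=\nabla_xf_2+D^*z(\bar x)(\nabla_zf_2)$. The graph of $z(\cdot)$ is locally the preimage of $\operatorname{gph}\mathcal N_{\mathcal C}$ under $(x,z)\mapsto(z,-F)$. This map has a surjective derivative, so normal cones pull back with equality [16, Exercise 6.7]. The stated formula follows. □

Condition (4.1) with an unrestricted selection $q(\omega)\in A(\omega)$ is that of [18, Theorem 3.6 (iii)]. Under the hypotheses of part (iii), our additional restriction is computed from the same sets of M-multipliers.

## 5. The case of a complementarity constraint

Let $n=2$ and $f_1=0$, with no first stage constraints. Let $\xi=(\nu,c)$, where $\nu$ is uniform on the unit circle and $c$ is an independent sign with $P(c=1)=\alpha$. The second stage is

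$$
\min_z\ cz\quad\text{s.t.}\quad0\le z\perp z-\langle\nu,x\rangle\ge0 .
$$

Then $v(x,\xi)=c\max\{0,\langle\nu,x\rangle\}$ and $V(x)=(2\alpha-1)|x|/\pi$. At $\bar x=0$, the M-multipliers give the segment $A=[0,\nu]$ if $c=1$, and the pair $A=\{0,-\nu\}$ if $c=-1$.

The probability space is nonatomic, and $\mathbb E[A]=\pi^{-1}\mathcal B$ for every $\alpha$. The origin therefore satisfies the M-stationarity conditions of [18, Theorem 4.6] even when $\alpha<1/2$, although it is then the strict global maximizer.

By Lemma 2.4 (iii), $A_d=A$ when $c=1$. When $c=-1$, we have $A_d=\{-\nu\}$ if $\langle\nu,d\rangle>0$ and $A_d=\{0\}$ if $\langle\nu,d\rangle<0$. Hence $\mathbb E[A_d]=\pi^{-1}(\alpha\mathcal B-(1-\alpha)d)$, and

$$
\mathcal R(A)=\{p:\ 1-2\alpha\le\pi|p|\le1\}.
$$

The condition of Theorem 4.1 holds at the origin if and only if $\alpha\ge1/2$, which is exactly when the origin is a minimizer.

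## 6. Final comments

Our rules use the exact subdifferentials $A(\omega)$, and an outer estimate alone would not suffice. If one knows only that $\partial_x\phi(\bar x,\omega)\subset\Psi(\omega)$, the linear integrands $\langle q(\omega),x\rangle$ with $q(\omega)\in\Psi(\omega)$ show that no point of $\mathbb E[\Psi]$ can be excluded.

Two questions are not settled here. For arbitrary Lipschitz integrands outside the cases of Corollary 3.8, we have not determined the smallest estimate. It is contained in $\mathcal R^\flat(A)$, and by Example 3.9 it can exceed $\mathcal R(A)$. In addition, the extremal integrands of Theorem 3.6 are asymptotically homogeneous but need not be directionally differentiable. Narrower classes, such as piecewise affine integrands, may admit smaller estimates.
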